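# DETECTING RARE AND FAINT SIGNALS UNDER COMPOSITE NULLS VIA A POWERING THEOREM

Claude

*Autonomous unpublished manuscript*

**Abstract.** In genomic screening each response has its own nuisance parameters. Null distributions are then known only approximately, and the errors accumulate over responses. We study this problem for independent responses with i.i.d. replicates from an arbitrary dominated model. The smallest detectable number of signals is characterized up to universal constants. This yields a powering theorem: if $N$ signals among $p$ responses are detectable with $n$ replicates, then $(CN)^k$ signals among $p^k$ responses are detectable with $kn$ replicates, for a universal $C$. Consequently, a sharp sparsity threshold exists for any fixed null and signal classes when $n/\log p$ has a finite positive limit, and the interior of any detection region obtained from fixed-$p$ asymptotics remains detectable when $\log p=o(n)$. In that range, an explicit test attains the Ingster–Donoho–Jin boundary from any uniformly asymptotically normal studentized estimator, with no convergence rate required. In regular parametric models with mean-square differentiable likelihood ratios, the boundary is minimax when expressed in efficient information. For independent Gaussian regressions with $m$ predictors and $\ell$-sparse nuisance coefficients, it remains exact if $\log p=o(n)$ and $\ell\log m=o(\sqrt{n\log p})$. The latter condition is necessary when $m\ge p^2\ell^4$.

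*Key words and phrases.* Composite null, detection boundary, incidental parameters, minimax testing, multi-level thresholding.

## 1. Introduction.

Many experiments measure a large number $p$ of responses on a modest number $n$ of units and ask whether any response is affected by a treatment. For independent Gaussian statistics with a known null distribution, the answer is well understood. Suppose $p^{1-\kappa}$ of the standardized means equal $\sqrt{2r\log p}$ and the others are zero. Detection is possible when $r$ is above, and impossible when $r$ is below, the curve

$$
\mathrm{DB}(\kappa)=\begin{cases}(\kappa-1/2)_+, & 0<\kappa\le 3/4,\\ (1-\sqrt{1-\kappa})^2, & 3/4<\kappa<1\end{cases}\tag{1.1}
$$

[Ingster (1997); Donoho and Jin (2004)]. In applications such as RNA sequencing, however, every gene has an unknown baseline and dispersion, and exact null distributions are seldom available.

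Qiu, Chen and Nettleton (2018), abbreviated QCN below, approached this problem by thresholding maximum likelihood estimators. They proved a Cramér-type moderate deviation theorem and reached (1.1) for $\log p=o(n^{1/3})$. Their result assumes, in their condition (3.4), that the null mean of the thresholding statistic can be estimated with an error negligible against its standard deviation. This is a severe requirement. To center a count of exceedances that each have probability $p^{-s}$, one needs relative accuracy $o(p^{-(1-s)/2})$, whereas asymptotic expansions provide powers of $1/n$. QCN noted that the condition holds in the Gaussian linear model. When it fails, they take $n$ to be a power of $p$ and discard the lower thresholds. Their general lower bound also uses a larger measure of signal strength than their upper bound, so optimality under nuisance parameters was left open.

We show that neither accurate centering nor moderate deviation theory is needed. The reason is a structural property of sparse detection that holds in every dominated model. For independent responses, the problem is equivalent, up to universal constants, to finding a function of one response whose first two moments resemble those of a test of size $1/p$. Such functions may be negative, and they remain of the same kind when multiplied over disjoint groups of units. A solution for a fixed number of responses can therefore be raised to a power, giving a solution for exponentially many responses.

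The principle leads to an explicit procedure. The units are divided into blocks, centered thresholding statistics are multiplied across blocks, and the products are summed over responses. The centering errors are multiplied as well, which makes them negligible. Uniform asymptotic normality, at any rate, then suffices to attain (1.1) for all $\log p=o(n)$. We determine how many blocks are needed, close the gap between the two bounds of QCN in the minimax sense for replicated designs, and treat a Gaussian version of their proposed extension to high-dimensional predictors.

Among related work, Cai and Wu (2014) and Kotekal (2022) derive boundaries for general mixtures with a specified null. Kipnis (2021) allows approximately uniform p-values, but the critical values may depend on their actual null laws. Arias-Castro and Wang (2017) rely on exact symmetry, and Donoho and Kipnis (2022) on exact conditional tests. Delaigle, Hall and Jin (2011) and Zhong, Chen and Xu (2013) control approximation errors for sample means. Kania et al. (2025) obtain separation rates for imprecisely specified nulls.

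Our duality argument builds on the theory of tests between convex sets [Birgé (1983); Le Cam (1986); Goldenshluger, Juditsky and Nemirovski (2015); Polyanskiy and Wu (2019)], which produces statistics that are added across responses. The new step is a normal form that can also be multiplied within a response. That the biases of independent factors multiply is familiar from the piling-up lemma in cryptography [Matsui (1994)], and products over independent observations underlie the U-statistics of He et al. (2021).

Section 2 sets out the hypotheses. Section 3 gives the characterization and the powering theorem. The explicit test and its optimality are studied in Section 4, and high-dimensional predictors in Section 5. Proofs are in the Appendix.

## 2. Models and hypotheses.

Let $\mathcal M$ be a set of probability laws dominated by a $\sigma$-finite measure. Let $\mathcal M_0$ and $\mathcal M_1$ be disjoint nonempty subsets, containing the null laws and the signal laws. For response $j=1,\dots,p$, the observations $y_{1j},\dots,y_{nj}$ are i.i.d. from an unknown $P_j\in\mathcal M$. An observation may be a vector, such as a complete replicate of a factorial design, a cluster in a mixed model, or an outcome with its own covariates. For $1\le N\le p$, consider

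$$
H_0:\ P_j\in\mathcal M_0\ \text{ for all } j\qquad\text{vs.}\qquad H_a:\ P_j\in\mathcal M_1\ \text{ for at least } N \text{ indices } j. \tag{2.1}
$$

Under $H_a$ the remaining laws are arbitrary members of $\mathcal M$. Nothing links the nuisance parameters of different responses. Let $R(n,p,N)$ be the infimum over tests of the maximal type I error plus the maximal type II error, when the responses are independent. Dependence is considered in Section 4.

To describe faint signals, let $\Delta:\mathcal M\to[0,\infty)$ be a measure of squared effect size. For $\kappa\in(0,1)$ and $r>0$, take

$$
\mathcal M_0=\{\Delta=0\},\qquad \mathcal M_1=\{\Delta\ge 2r(\log p)/n\},\qquad N=\lceil p^{1-\kappa}\rceil, \tag{2.2}
$$

and write $R_{n,p}(\kappa,r)$ for the resulting risk, set to zero if $\mathcal M_1$ is empty.

The main example is the hypothesis $D\theta=0$ in a parametric model, where $D$ has $d$ linearly independent rows and $\theta$ includes all nuisance parameters. With $I(\theta)$ the Fisher information, we use

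$$
\Delta(\theta)=(D\theta)'\{DI^{-1}(\theta)D'\}^{-1}D\theta. \tag{2.3}
$$

Then $r$ corresponds to the standardized strength $\tilde r$ in the upper bound of QCN. Their general lower bound uses a quantity $r_0\ge\tilde r$ that does not discount the nuisance parameters.

We write $P\phi=\int\phi\,dP$ and $L=\log p$. Define

$$
g(r)=r-1/2\quad(0<r\le1/4),\qquad g(r)=-(1-\sqrt r)_+^2\quad(r>1/4).
$$

Then $1-\kappa+g(r)$ has the same sign as $r-\mathrm{DB}(\kappa)$.

## 3. Powering quasi-tests.

An ordinary randomized test satisfies $\phi^2\le\phi$ at every sample point. We require this only in expectation. A *quasi-test* is a measurable function $\phi$ of the $n$ observations of one response, with values in $[-1,1]$, such that

$$
P^n\phi^2\le P^n\phi\qquad\text{for every }P\in\mathcal M. \tag{3.1}
$$

In particular, its expectation is nonnegative throughout the model. Its size is $\sup_{P\in\mathcal M_0}P^n\phi$ and its power is $\inf_{P\in\mathcal M_1}P^n\phi$. For $\alpha\in(0,1]$, let $\Pi_n(\alpha)$ be the supremum of the power over quasi-tests of size at most $\alpha$.

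**THEOREM 1.** *For any classes as in Section 2 and any $n,p,N$, put $x=N\,\Pi_n(1/p)$. Then*

$$
1-8x^{1/3}\le R(n,p,N)\le 8/x .
$$

Thus the number of signals needed for detection is $1/\Pi_n(1/p)$, up to universal constants. With ordinary tests in place of quasi-tests, the same expression describes the Bonferroni procedure. Any further gain comes from allowing negative values.

Constants in $[0,1]$ are quasi-tests, and so is $c\phi$ for a quasi-test $\phi$ and $c\in(0,1]$. Hence $\Pi_n(\alpha)$, which is nondecreasing in $n$ and $\alpha$, satisfies

$$
\alpha\le\Pi_n(\alpha)\le1,\qquad \Pi_n(c\alpha)\ge c\,\Pi_n(\alpha). \tag{3.2}
$$

Now let two quasi-tests use disjoint sets of units. Both sides of (3.1) factor for their product, so the product is a quasi-test. Since all expectations are nonnegative, bounds on size and power multiply, and

$$
\Pi_{n_1+n_2}(\alpha_1\alpha_2)\ge\Pi_{n_1}(\alpha_1)\,\Pi_{n_2}(\alpha_2). \tag{3.3}
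$$

Together with Theorem 1, this gives the powering theorem.

**THEOREM 2.** *For any classes as in Section 2, suppose $R(n_0,p_0,N_0)\le1/2$. Then, for every integer $k\ge1$, every $n\ge kn_0$ and every $N\le p\le p_0^k$,*

$$
R(n,p,N)\le 8\,(2^{12}N_0)^k/N .
$$

The ratio $(\log p)/n$ is unchanged when $(n,p)$ is replaced by $(kn,p^k)$. Powering therefore preserves the signal class in (2.2). The constant $2^{12}$ changes the sparsity exponent by only $O(1/\log p_0)$.

**COROLLARY 1.** *Fix any dominated model $\mathcal M$ and any effect size $\Delta$. Suppose that*

$$
\limsup_{n\to\infty}R_{n,p}(\kappa_0,r_0)<1/2\qquad\text{for infinitely many }p. \tag{3.4}
$$

*Then for each $\kappa<\kappa_0$ and $r>r_0$ there are constants $c,C>0$ such that $R_{n,p}(\kappa,r)\le Cp^{-c}$ whenever $p\ge2$ and $n\ge C\log p$.*

In (3.4) the dimension is held fixed as $n$ grows, so the condition can be checked by classical limit theory. The limit need not be Gaussian, and the nuisance parameter may be infinite dimensional. Conversely, the conclusion implies (3.4) at $(\kappa,r)$. The region detectable under fixed-dimensional asymptotics thus has the same interior as the region detectable uniformly down to logarithmic sample sizes.

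A second consequence is that a phase transition always exists at the logarithmic scale.

**THEOREM 3.** *Fix any classes as in Section 2 and $a\in(0,\infty)$. The limit*

$$
\mathcal E(a)=\lim_{n\to\infty}-n^{-1}\log\Pi_n(e^{-na})
$$

*exists and lies in $[0,a]$. If $n\to\infty$ and $(\log p)/n\to a$, then $R(n,p,\lceil p^{1-\kappa}\rceil)$ tends to $0$ for $\kappa<1-\mathcal E(a)/a$, and to $1$ for $\kappa>1-\mathcal E(a)/a$.*

## 4. Multi-level product thresholding test.

We next construct the quasi-tests explicitly. Divide the units into $k$ blocks, where $k=o(\log p)$, and put

$$
h=(\log p)/k,\qquad \alpha=e^{-h}=p^{-1/k},\qquad \mathcal S=\{i/\lceil h\rceil: i=1,\dots,\lceil h\rceil\}.
$$

Let $U_{bj}$ be a nominal p-value for response $j$ computed from block $b$, for instance that of a Wald test. The $k$ vectors $(U_{b1},\dots,U_{bp})$ are assumed independent, but they need not be identically distributed. For $s\in\mathcal S$, define

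$$
\phi_{bj}(s)=\tfrac14\Big[\alpha^{(1-s)/2}\big\{\mathbf I(U_{bj}\le\alpha^s)-\alpha^s\big\}+2\alpha\Big],\qquad T(s)=\sum_{j=1}^p\prod_{b=1}^k\phi_{bj}(s). \tag{4.1}
$$

The centering $\alpha^s$ is the nominal one, with no bias correction.

Fix $d\ge1$, and let $G(u;\lambda)$ be the power of the level-$u$ chi-square test with $d$ degrees of freedom at noncentrality $\lambda$. We use the following conditions.

**A1.** There are $\lambda_{bj}\ge0$ such that, for all $b$, $j$ and $s\in\mathcal S$,

$$
\big|P(U_{bj}\le\alpha^s)-G(\alpha^s;\lambda_{bj})\big|\le\alpha^{(1+s)/2}.
$$

**A2.** There are $1\le\Gamma=p^{o(1)}$ and $\gamma\ge0$ with $k\gamma\alpha^{-2}\to0$ such that, for each $j$, at most $\Gamma-1$ indices $l\ne j$ violate

$$
\max_{b,\,s\in\mathcal S}\big|\mathrm{Cov}\{\mathbf I(U_{bj}\le\alpha^s),\mathbf I(U_{bl}\le\alpha^s)\}\big|\le\gamma .
$$

An absolute error of at most $\alpha$ is enough for A1. By using more blocks, we can make $\alpha$ tend to zero as slowly as we please. Independent responses satisfy A2 with $\Gamma=1$ and $\gamma=0$.

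The *multi-level product thresholding test* rejects when

$$
\max_{s\in\mathcal S}T(s)>\Gamma\log p. \tag{4.2}
$$

**THEOREM 4.** *Assume A1, A2, $p\to\infty$ and $k=o(\log p)$.*

(i) *If all $\lambda_{bj}=0$, the probability of (4.2) tends to $0$.*

(ii) *If $r>\mathrm{DB}(\kappa)$ and at least $p^{1-\kappa}$ responses have $\min_b\lambda_{bj}\ge2rh$, the probability of (4.2) tends to $1$.*

*Both limits are uniform over the distributions satisfying these conditions for given $k$, $\Gamma$ and $\gamma$.*

If the null probabilities have relative error $\delta$, they satisfy A1 as soon as $\delta^k\le p^{-1/2}$. The next result shows that the exponent $1/2$ cannot be lowered when nothing more is known about the block statistics.

**THEOREM 5.** *Let $k=o(\log p)$ and $0<\delta\le1$, and suppose that only independent real statistics $Z_{bj}$ are observed. For a null response, each $Z_{bj}$ has an unknown density whose ratio to the $N(0,1)$ density lies in $[1-\delta,1+\delta]$. For a signal, $Z_{bj}\sim N(\sqrt{2rh},1)$ for all $b$. Consider testing no signals against at least $p^{1-\kappa}$ signals as $p\to\infty$.*

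(i) *If $\delta^k\le p^{-1/2}$ and $r>\mathrm{DB}(\kappa)$, the minimax risk tends to $0$.*

(ii) *If $\delta^k\ge p^{-\tau}$ for a fixed $\tau\in(0,1)$ and $\sqrt r<\sqrt{1-\tau}-\sqrt{1-\kappa}$, the minimax risk tends to $1$.*

For $\tau<1/2$, the region in (ii) contains points above $\mathrm{DB}$ with $\kappa$ near $1/2$. Taking $k=1$ and $\delta=n^{-1/2}$ explains the difficulty met by QCN. If $n\le p^{\xi}$ with $\xi<1$, a normal approximation of that accuracy for one statistic per response cannot by itself deliver the whole boundary. If $n=p^{o(1)}$, it delivers nothing below the Bonferroni curve $(1-\sqrt{1-\kappa})^2$.

We now return to (2.2), with $\mathcal M$ and $\Delta$ fixed.

**B1.** There are statistics $W_\nu$, computed from $\nu$ units, with the following property. Along any sequence of sample sizes $\nu\to\infty$ and laws $P_\nu\in\mathcal M$ with $\nu\Delta(P_\nu)\to\lambda\in[0,\infty]$, $W_\nu$ converges in distribution to $\chi^2_d(\lambda)$. For $\lambda=\infty$, this means divergence in probability.

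**B2.** For each $\eta>0$ there are $P\in\mathcal M_0$ and laws $Q_t\in\mathcal M$, $Q_t\ll P$, such that as $t\downarrow0$ the function $(dQ_t/dP-1)/t$ converges in $L^2(P)$ to a limit of norm one, and $\liminf\Delta(Q_t)/t^2\ge1-\eta$.

Condition B1 holds for the Wald statistic of any uniformly asymptotically normal estimator of a $d$-dimensional target $\psi$, provided its asymptotic variance $V$ is estimated with uniformly vanishing relative error. In that case $\Delta=\psi'V^{-1}\psi$. Condition B2 expresses efficiency at a null law.

**THEOREM 6.** *Let $p\to\infty$ and $\log p=o(n)$.*

(i) *Under B1 there are choices of $k$ and $\Gamma$, not depending on $\kappa$, $r$ or the $P_j$, for which the maximal type I and type II errors of (4.2) tend to $0$ whenever $r>\mathrm{DB}(\kappa)$. This holds for independent responses. More generally, it holds if the units are independent and the maximal correlation between $y_{ij}$ and $y_{il}$ is at most $\rho(|j-l|)$, for a given nonincreasing $\rho$ with $\rho(u)\log u\to0$ as $u\to\infty$.*

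(ii) *Under B2, $R_{n,p}(\kappa,r)\to1$ whenever $r<\mathrm{DB}(\kappa)$.*

Consider an identifiable parametric model on a Euclidean sample space, with an open parameter set. Call it regular if the square-root density is continuously differentiable in $L^2$ and the information is nonsingular. Such a model has estimators for which $\sqrt\nu(\hat\theta-\theta)$ converges in distribution to $N(0,I^{-1}(\theta))$, uniformly on compact sets [Bickel et al. (1993), Section 2.5]. Hence B1 holds on any compact $\Theta$, with $\Delta$ as in (2.3).

Suppose also that the likelihood ratio is differentiable in $L^2(P_{\theta_0})$ at some null point $\theta_0$ interior to $\Theta$. Choose $e$ with $e'DI^{-1}(\theta_0)D'e=1$. Along the path $\theta_0+tI^{-1}(\theta_0)D'e$, the score has variance one and $\Delta=t^2\{1+o(1)\}$. Thus B2 holds.

These conditions cover Gaussian, binomial, Poisson and negative binomial regressions with a replicated design of full rank, including unknown response-specific dispersions. In each case the log likelihood has a local Lipschitz envelope with a finite exponential moment, which gives the differentiability by dominated convergence. In these models the minimax boundary is therefore $\tilde r=\mathrm{DB}(\kappa)$ for all $\log p=o(n)$, without condition (3.4) of QCN.

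The optimality concerns the exponents $(\kappa,r)$. The products can lose a factor $p^{o(1)}$ in the number of detectable signals, and the choice of $k$ depends on the accuracy of the normal approximation in the model. We make no claim about power in very small samples.

## 5. Extension.

QCN suggested applying thresholding to desparsified Lasso estimators when every response has its own high-dimensional design. Theorem 4 gives a sharp answer in a Gaussian version of that problem. Let one observation of a response be $(w,x,y)$, where

$$
w\sim N_m(0,\Sigma),\qquad x=w'\pi+\sigma_1\varepsilon_1,\qquad y=\beta x+w'\zeta+\sigma_2\varepsilon_2 . \tag{5.1}
$$

Here $\varepsilon_1,\varepsilon_2$ are independent standard normal variables, independent of $w$. The vectors $\pi$ and $\zeta$ have at most $\ell$ nonzero entries, where $\ell\ge1$ is given and $m\ge2$. The parameters $\Sigma,\pi,\zeta,\beta$ and $\sigma_1,\sigma_2>0$ are otherwise unrestricted and vary with the response. Different responses, including their covariates, are independent. We test $\beta=0$ in the form (2.2), with $\Delta=\beta^2\sigma_1^2/\sigma_2^2$.

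**THEOREM 7.** *In model (5.1), let $p\to\infty$ and $\log p=o(n)$.*

(i) *If $\ell\log m=o(\sqrt{n\log p})$, then $R_{n,p}(\kappa,r)\to0$ for $r>\mathrm{DB}(\kappa)$ and $R_{n,p}(\kappa,r)\to1$ for $r<\mathrm{DB}(\kappa)$. One sequence of tests attains the first limit for all such $(\kappa,r)$.*

(ii) *If $\ell\log m\ge c\sqrt{n\log p}$ for a constant $c>0$ and $m\ge p^2\ell^4$, then $R_{n,p}(\kappa,r)\to1$ for every $\kappa\in(0,1)$ and every $r<c^2/512$.*

When $m\ge p^2\ell^4$, the condition in (i) is thus necessary and sufficient for $\mathrm{DB}$ to be the boundary at every $\kappa$. It is weaker, by a factor $\sqrt{\log p}$, than the usual condition $\ell\log m=o(\sqrt n)$ for asymptotic normality of a single desparsified estimator [van de Geer et al. (2014)]. The test in (i) uses best subset selection as a pilot, and we do not address its computational cost.

## APPENDIX

**PROOF OF THEOREM 1.** *Upper bound.* We may assume $x>8$. Fix $x'\in(8,x)$ and a quasi-test $\phi$ with size at most $1/p$ and power at least $x'/N$. Let $T$ be the sum of $\phi$ over the responses. By (3.1) and independence, $\mathrm{Var}(T)\le\mathrm ET$ under every configuration. Also, $\mathrm ET\le1$ under $H_0$ and $\mathrm ET\ge x'$ under $H_a$.

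Reject when $T>x'/2$. Chebyshev's inequality bounds the type I error by $(x'/2-1)^{-2}\le4/x'$ and the type II error by $4/\mathrm ET\le4/x'$. Let $x'\uparrow x$.

*Lower bound.* We may assume $x<1/512$. Put $K=x^{-1/3}$ and $\varepsilon=KN/p$. By (3.2), $N/p\le x$, so $\varepsilon\le x^{2/3}<1$. Let $\mathcal C,\mathcal C_0,\mathcal C_1$ be the convex hulls of the $n$-fold product laws from $\mathcal M,\mathcal M_0,\mathcal M_1$, and let $\mathcal A=(1-\varepsilon)\mathcal C+\varepsilon\mathcal C_1$.

For $P\in\mathcal C_0$ and $Q\in\mathcal A$ with densities $f_P$ and $f_Q$, pointwise maximization gives

$$
\mathcal D(P,Q):=\int\frac{(f_Q-f_P)^2}{f_Q+f_P}=\max_{|\psi|\le1}\big\{Q(2\psi-\psi^2)-P(2\psi+\psi^2)\big\}.
$$

Let $\mathcal D_*$ be the infimum over $\mathcal C_0\times\mathcal A$. We claim that

$$
p\,\mathcal D_*\le10x^{2/3}. \tag{A.1}
$$

Assume $\mathcal D_*>0$. The unit ball of $L^\infty$ of the dominating product measure is convex and weak-star compact. The expression in braces is affine in $(P,Q)$ and concave in $\psi$. It is weak-star upper semicontinuous in $\psi$, because $P\psi^2=\sup_{|f|\le1}P(2\psi f-f^2)$, and likewise for $Q$. Under these conditions the minimax theorem of Fan (1953) allows the maximum and infimum to be interchanged.

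There is therefore one $\psi$ with $|\psi|\le1$ for which the numbers

$$
u=\sup_{\mathcal C_0}P(2\psi+\psi^2),\qquad v=\inf_{\mathcal C}P(2\psi-\psi^2),\qquad v_1=\inf_{\mathcal C_1}P(2\psi-\psi^2)
$$

satisfy $(1-\varepsilon)v+\varepsilon v_1\ge u+\mathcal D_*$. We have $-3\le v\le1$, and $v\le u$ because $\mathcal C_0\subset\mathcal C$. With $A=u-v+\mathcal D_*\ge\mathcal D_*$, it follows that $v_1-v\ge A/\varepsilon$.

Set $\chi=\psi-v/2$, so that $|\chi|\le5/2$. For every $P\in\mathcal C$, the definition of $v$ gives $2P\chi\ge P\psi^2\ge\mathrm{Var}_P(\chi)$. Hence $P\chi\ge0$ and

$$
P\chi^2\le2P\chi+(P\chi)^2\le5P\chi .
$$

Thus $\chi/5$ is a quasi-test. On $\mathcal C_0$ we have $2P\chi\le u-v\le A$, and on $\mathcal C_1$ we have $2P\chi\ge v_1-v\ge A/\varepsilon$. Its size is therefore at most $A/10$ and its power at least $A/(10\varepsilon)$. Multiplying it by $\min\{1,10/(pA)\}$ shows that

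$$
\min\{p\mathcal D_*/10,\,1\}\le p\varepsilon\,\Pi_n(1/p)=x^{2/3}<1 .
$$

This proves (A.1).

For $P\in\mathcal C_0$, the law $P^p$ is a mixture of null configurations. For $Q\in\mathcal A$, the law $Q^p$ is a mixture of configurations whose number of signals is at least a binomial variable $B$ with parameters $(p,\varepsilon)$. Chebyshev's inequality gives

$$
\Pr(B<N)\le KN/\{(K-1)N\}^2\le4/K .
$$

Total variation is bounded by the Hellinger distance. The square of the latter is subadditive over products and is at most $\mathcal D$. So every test has risk at least $1-\{p\mathcal D(P,Q)\}^{1/2}-4/K$. Optimizing over $(P,Q)$ and using (A.1) gives $R\ge1-(\sqrt{10}+4)x^{1/3}$. □

**PROOF OF THEOREM 2.** The lower bound in Theorem 1 gives $N_0\Pi_{n_0}(1/p_0)\ge2^{-12}$. By monotonicity and (3.3),

$$
\Pi_n(1/p)\ge\Pi_{kn_0}(p_0^{-k})\ge(2^{12}N_0)^{-k}.
$$

Apply the upper bound in Theorem 1. □

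**PROOF OF COROLLARY 1.** Fix $\kappa_1\in(\kappa,\kappa_0)$. Choose $p_0$ satisfying (3.4) and so large that $2^{12}\lceil p_0^{1-\kappa_0}\rceil\le p_0^{1-\kappa_1}$. Put $k=\lceil\log p/\log p_0\rceil$ and $n_0=\lfloor n/k\rfloor$. When $p$ and $n/\log p$ are sufficiently large,

$$
R_{n_0,p_0}(\kappa_0,r_0)\le1/2\qquad\text{and}\qquad r_0(\log p_0)/n_0\le r(\log p)/n .
$$

The signal class of the small problem then contains that of the large one. Theorem 2 gives

$$
R_{n,p}(\kappa,r)\le8p_0^{k(1-\kappa_1)}/p^{1-\kappa}\le8p_0\,p^{\kappa-\kappa_1}.
$$

Bounded values of $p$ are covered by enlarging $C$. □

**PROOF OF THEOREM 3.** By (3.2) and (3.3), the sequence $-\log\Pi_n(e^{-na})$ is subadditive and lies in $[0,na]$. Fekete's lemma gives the limit. Monotonicity and (3.2) imply

$$
|\log\Pi_n(\alpha)-\log\Pi_n(\alpha')|\le|\log\alpha-\log\alpha'| .
$$

Hence $\lceil p^{1-\kappa}\rceil\Pi_n(1/p)=p^{1-\kappa-\mathcal E(a)/a+o(1)}$, and Theorem 1 applies. □

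**PROOF OF THEOREM 4.** Fix $s\in\mathcal S$, and write $\omega=\alpha^{(1-s)/2}\le1$ and $\mu=\omega\{P(U_{bj}\le\alpha^s)-\alpha^s\}$. Since $G(u;\lambda)\ge G(u;0)=u$, A1 gives $\mu\ge-\alpha$ in all cases, and $\mu\le\alpha$ if $\lambda_{bj}=0$.

The variable $X=4\phi_{bj}(s)$ satisfies $|X|\le3$ and $\mathrm EX=\mu+2\alpha\ge\alpha$. Moreover,

$$
\mathrm{Var}(X)\le\omega^2P(U_{bj}\le\alpha^s)=\alpha+\omega\mu\le\alpha+\mu_+\le\mathrm EX .
$$

Thus $\mathrm EX^2\le4\mathrm EX$. In terms of $\phi_{bj}$,

$$
\mathrm E\phi_{bj}^2\le\mathrm E\phi_{bj},\qquad \mathrm E\phi_{bj}\ge\alpha/4,\qquad \mathrm E\phi_{bj}\le\alpha\ \text{ if }\lambda_{bj}=0. \tag{A.2}
$$

Let $\Phi_j=\prod_b\phi_{bj}$. Independence of the blocks gives $\mathrm E\Phi_j^2\le\mathrm E\Phi_j$. Hence $|\mathrm{Cov}(\Phi_j,\Phi_l)|\le(\mathrm E\Phi_j+\mathrm E\Phi_l)/2$ for all $j,l$.

For a pair that satisfies the inequality in A2,

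$$
|\mathrm{Cov}(\phi_{bj},\phi_{bl})|\le\gamma/16\le\gamma\alpha^{-2}\,\mathrm E\phi_{bj}\,\mathrm E\phi_{bl}.
$$

Multiplying over blocks gives

$$
|\mathrm{Cov}(\Phi_j,\Phi_l)|\le\{(1+\gamma\alpha^{-2})^k-1\}\,\mathrm E\Phi_j\,\mathrm E\Phi_l .
$$

The remaining pairs, including the diagonal, form a symmetric relation with at most $\Gamma$ entries in each row. Therefore

$$
\mathrm{Var}\{T(s)\}\le\Gamma\,\mathrm ET(s)+o(1)\{\mathrm ET(s)\}^2 . \tag{A.3}
$$

In case (i), $0\le\mathrm ET(s)\le p\alpha^k=1$. By (A.3) and a union bound, the rejection probability is at most $\lceil h\rceil\{\Gamma+o(1)\}/(\Gamma L-1)^2$. This tends to zero because $h\le L$.

In case (ii), take $s\in\mathcal S$ tending to $s_*=\min(4r,1)$. As $h\to\infty$, the upper $e^{-sh}$ quantile of $\chi^2_d$ is $2s_*h+o(h)$. Retaining only the coordinate in the direction of the mean, the normal tail bound gives

$$
G(\alpha^s;2rh)\ge\exp\{-h(\sqrt{s_*}-\sqrt r)_+^2+o(h)\}.
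$$

This dominates $\alpha^s$, because $(\sqrt{s_*}-\sqrt r)_+^2<s_*$. Since $G$ is increasing in $\lambda$, A1 shows that for each signal and each block,

$$
\mathrm E\phi_{bj}\ge\tfrac14\omega\{G(\alpha^s;2rh)-\alpha^s\}\ge\exp\{hg(r)+o(h)\}.
$$

Here we used $g(r)=-(1-s_*)/2-(\sqrt{s_*}-\sqrt r)_+^2$. All other responses have nonnegative means, so $\mathrm ET(s)\ge p^{1-\kappa+g(r)+o(1)}$. The exponent is positive, while $\Gamma L=p^{o(1)}$. Chebyshev's inequality and (A.3) finish the proof. □

**PROOF OF THEOREM 5.** For (i), use two-sided normal p-values. Their null error at $\alpha^s$ is at most $\delta\alpha^s\le\alpha^{1/2+s}\le\alpha^{(1+s)/2}$, so Theorem 4 applies.

For (ii), regard $(Z_{1j},\dots,Z_{kj})$ as a single observation, and let $\phi$ be a quasi-test of size at most $1/p$. Let $P_0$ be the standard normal law on $\mathbb R^k$. An indicator $f$ on $\mathbb R$, with standard normal mean $\bar f$, can be written as

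$$
f=\delta^{-1}\{1+\delta(f-\bar f)\}+(\bar f-\delta^{-1})\cdot1 .
$$

This is a combination of two admissible null density ratios, with absolute coefficients summing to at most $2/\delta$. Every null expectation of $\phi$ lies in $[0,1/p]$. Expanding over the blocks, we obtain for every product set $A\subset\mathbb R^k$

$$
|P_0(\phi\mathbf I_A)|\le(2/\delta)^k/p\le p^{\tau-1+o(1)}.
$$

The left side is also at most $P_0(A)$. For fixed $q>1$ it is therefore at most $P_0(A)^{1/q}p^{-(1-\tau)(1-1/q)+o(1)}$.

The likelihood ratio of a signal is $\prod_b\Lambda_b$, where $\Lambda_b=\exp(\sqrt{2rh}\,Z_b-rh)$. For fixed $q'>q$, Markov's inequality gives

$$
\int_0^\infty P_0(\Lambda_b>t)^{1/q}\,dt\le C_{q,q'}\|\Lambda_b\|_{q'}=C_{q,q'}\,e^{(q'-1)rh}.
$$

Write each $\Lambda_b$ as $\int_0^\infty\mathbf I(\Lambda_b>t)\,dt$ and apply the bound for product sets. As $C_{q,q'}^k=p^{o(1)}$, the power of $\phi$ is at most

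$$
p^{-(1-\tau)(1-1/q)+(q'-1)r+o(1)}.
$$

Take $q=\{(1-\tau)/r\}^{1/2}$ and let $q'\downarrow q$. The exponent tends to $-(\sqrt{1-\tau}-\sqrt r)^2$, which is less than $\kappa-1$. Theorem 1 completes the proof. □

**PROOF OF THEOREM 6.** (i) Let $U_\nu$ be the $\chi^2_d$ p-value of $W_\nu$. For fixed $H>0$, define

$$
\epsilon_\nu(H)=\sup_{\nu'\ge\nu}\ \sup_{P\in\mathcal M}\ \sup_{e^{-H}\le u\le1}\big|P^{\nu'}(U_{\nu'}\le u)-G(u;\nu'\Delta(P))\big| .
$$

Then $\epsilon_\nu(H)\to0$ as $\nu\to\infty$. Indeed, any sequence of sample sizes and laws has a subsequence on which $\nu'\Delta(P)$ converges in $[0,\infty]$. If the limit is finite, B1 and Pólya's theorem apply. If it is infinite, both terms tend to one uniformly in $u\ge e^{-H}$.

For independent responses take $\Gamma=1$ and $\gamma=0$. In the dependent case, $\rho(\lceil p^\eta\rceil)L\to0$ for every fixed $\eta>0$. Hence there are integers $u_p=p^{o(1)}$ with $\rho(u_p)L\to0$. Take $\Gamma=2u_p$ and $\gamma=\rho(u_p)$. For independent pairs $(X_i,Y_i)$, the maximal correlation between $(X_i)_i$ and $(Y_i)_i$ is the largest of the individual maximal correlations [the Csáki–Fischer theorem; see Bradley (2005)]. So the covariances in A2 are at most $\gamma$ when $|j-l|\ge u_p$.

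Since $n/L\to\infty$, we can choose $H\to\infty$ so slowly that

$$
H\le L,\qquad \epsilon_{\lfloor n/L\rfloor}(H)\le e^{-H},\qquad \gamma Le^{2H}\to0 .
$$

Use $k=\lceil L/H\rceil$ blocks of size $\nu=\lfloor n/k\rfloor$. Then $H/2\le h\le H$, and eventually $k\le L$ and $\nu\ge\lfloor n/L\rfloor$. Thus A2 holds, and A1 holds with $\lambda_{bj}=\nu\Delta(P_j)$. Signals have $\lambda_{bj}\ge2rh\{1-o(1)\}$. Apply Theorem 4 with any strength strictly between $\mathrm{DB}(\kappa)$ and $r$.

(ii) This is a form of the usual two-point mixture bound; compare Ingster (1997) and Cai and Wu (2014). Fix $r'\in(r,\mathrm{DB}(\kappa))$ and take a path from B2 with $(1-\eta)r'>r$. Put $t^2=2r'L/n$. Then $t\to0$, and eventually $Q_t\in\mathcal M_1$.

Write $dQ_t/dP=1+X_t$, so that $PX_t=0$. For $q\in(1,2]$, the function $\{(1+x)^q-1-qx\}/x^2$ is bounded on $[-1,\infty)$ and tends to $q(q-1)/2$ at zero. By B2, $X_t^2/t^2$ is uniformly integrable as $t\to0$. Hence

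$$
P(1+X_t)^q=1+q(q-1)t^2/2+o(t^2).
$$

A quasi-test of size at most $1/p$ satisfies $P^n|\phi|^{q/(q-1)}\le P^n\phi^2\le1/p$. Hölder's inequality gives

$$
Q_t^n\phi\le p^{-(q-1)/q}\{P(1+X_t)^q\}^{n/q}=p^{-(q-1)/q+(q-1)r'+o(1)} .
$$

For $q=\min(2,1/\sqrt{r'})$ the exponent is $g(r')+o(1)$. Since $1-\kappa+g(r')<0$, Theorem 1 shows that the risk tends to one. □

**PROOF OF THEOREM 7.** (i) For the lower bound, take the submodel with $\Sigma=I_m$, $\pi=\zeta=0$ and $\sigma_1=\sigma_2=1$. The variable $w$ can be discarded, and the path $\beta=t$ satisfies B2. Theorem 6(ii) applies.

For the upper bound, put $\eta_n=(\ell\log m+L)/\sqrt{nL}$, which tends to zero. Reserve $n_0=\lceil n\sqrt{\eta_n}\rceil=o(n)$ units. On these, regress each of $x$ and $y$ on $w$ by least squares over vectors with at most $2\ell$ nonzero entries. The true coefficients, $\pi$ and $\beta\pi+\zeta$, belong to this set.

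Consider either regression. Let $\mathbf W$ be its design matrix, $\sigma\mathbf e$ its Gaussian noise vector and $v$ its coefficient error, which has at most $4\ell$ nonzero entries. The least squares inequality gives $|\mathbf Wv|\le2\sigma\max_S|\mathrm{Proj}_S\mathbf e|$. Here $S$ ranges over the at most $m^{4\ell}$ sets of $\min(4\ell,m)$ columns.

By the chi-square tail bound, $\max_S|\mathrm{Proj}_S\mathbf e|^2\le C(\ell\log m+L)$ with probability at least $1-p^{-2}$. An $n_0\times a$ standard Gaussian matrix has least singular value at least $\sqrt{n_0}-\sqrt a-z$ with probability at least $1-e^{-z^2/2}$ [Davidson and Szarek (2001)]. Since $\ell\log m+L=o(n_0)$, whitening each set of columns and taking a union bound gives $|\mathbf Wv|^2\ge n_0v'\Sigma v/4$ for all $4\ell$-sparse $v$, with probability at least $1-p^{-2}$. Thus, with probability at least $1-4/p$, all $2p$ regressions satisfy

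$$
v'\Sigma v/\sigma^2\le e_n:=C'(\ell\log m+L)/n_0=o(\sqrt{L/n}). \tag{A.4}
$$

Condition on pilot samples satisfying (A.4). On the remaining units, the residual pairs of response $j$ are i.i.d. centered bivariate normal, with some correlation $\tilde\varrho_j$. Let $\varrho_j$ be the partial correlation of $x$ and $y$ given $w$, so that $\varrho_j^2=\Delta(P_j)/\{1+\Delta(P_j)\}$. After standardization, the estimation errors add at most $e_n$ to each variance and change the covariance by at most $e_n$. Hence $|\tilde\varrho_j-\varrho_j|\le2e_n$.

The centered bivariate normal family satisfies B1 with $d=1$. The effect size is the squared correlation, and $W_\nu$ is $\nu$ times the squared sample correlation. For fixed $H$, use $k=\lceil L/H\rceil$ blocks of size $\nu=\lfloor(n-n_0)/k\rfloor\le Hn/L$. The total variation bound for shifted normal laws gives

$$
\sup_u\big|G(u;\nu\tilde\varrho_j^2)-G(u;\nu\varrho_j^2)\big|\le2\sqrt\nu\,e_n\to0 .
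$$

As in the proof of Theorem 6(i), we may let $H\to\infty$ so slowly that A1 holds with $\lambda_{bj}=\nu\varrho_j^2$. This is uniform in the parameters and in the pilots satisfying (A.4). The noncentralities vanish for nulls and are at least $2rh\{1-o(1)\}$ for signals. The responses are conditionally independent, so Theorem 4 applies.

(ii) We adapt the mixture construction of Cai and Guo (2017). Take $\Sigma=I_m$ and define $\omega>0$ by $\omega^2/(1+2\omega)=2rL/n$. Then $\omega\sim\sqrt{2rL/n}\to0$. Since $r<c^2/512$, eventually $\omega\le\ell\log m/(16n)$.

Let $Q$ be the law under which $(x,y)$ is independent of $w$, with variances $1+\omega$ and covariance $\omega$. It has the form (5.1) with $\pi=\zeta=0$ and $\Delta(Q)=2rL/n$.

Choose $\ell$ disjoint groups of $\lfloor m/\ell\rfloor$ predictors, and form $S$ by drawing one index uniformly from each group. Let $P_S$ be the null law with $\pi=\zeta=t\mathbf 1_S$, $t^2=\omega/\ell$ and $\sigma_1=\sigma_2=1$.

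Under both $Q$ and $P_S$, the variable $u=(x+y)/\sqrt{2+4\omega}$ is standard normal, and $x-y\sim N(0,2)$ is independent of $(w,u)$. The two laws differ only in $\mathrm{Cov}(w,u)$, which is zero under $Q$ and $c_S=2t\mathbf 1_S/\sqrt{2+4\omega}$ under $P_S$.

For symmetric $A,B$ of norm less than one, the likelihood ratios of $N(0,I+A)$ and $N(0,I+B)$ with respect to $N(0,I)$ have inner product $\det(I-AB)^{-1/2}$. Applying this to $(w,u)$, and using $c_S'c_{S'}\le2t^2|S\cap S'|\le2\omega\le1/2$, we obtain

$$
\int\frac{dP_S^n\,dP_{S'}^n}{dQ^n}=(1-c_S'c_{S'})^{-n}\le\exp(4nt^2|S\cap S'|)\le m^{|S\cap S'|/4}.
$$

For independent $S$ and $S'$, the overlap is binomial with $\ell$ trials and success probability at most $2\ell/m$. The last expression therefore has mean at most $\exp(2\ell^2m^{-3/4})$.

Draw $S$ independently for each response. The chi-square divergence of the resulting null mixture from the configuration in which every response has law $Q$ is at most

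$$
\exp(2p\ell^2m^{-3/4})-1\le\exp\{2(p\ell^2)^{-1/2}\}-1\to0 .
$$

That configuration belongs to $H_a$ for every $\kappa$, so the minimax risk tends to one. □

## REFERENCES

ARIAS-CASTRO, E. and WANG, M. (2017). Distribution-free tests for sparse heterogeneous mixtures. *TEST* **26** 71–94.

BICKEL, P. J., KLAASSEN, C. A. J., RITOV, Y. and WELLNER, J. A. (1993). *Efficient and Adaptive Estimation for Semiparametric Models*. Johns Hopkins Univ. Press, Baltimore.

BIRGÉ, L. (1983). Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. Verw. Gebiete* **65** 181–237.

BRADLEY, R. C. (2005). Basic properties of strong mixing conditions. A survey and some open questions. *Probab. Surv.* **2** 107–144.

CAI, T. T. and GUO, Z. (2017). Confidence intervals for high-dimensional linear regression: Minimax rates and adaptivity. *Ann. Statist.* **45** 615–646.

CAI, T. T. and WU, Y. (2014). Optimal detection of sparse mixtures against a given null distribution. *IEEE Trans. Inform. Theory* **60** 2217–2232.

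DAVIDSON, K. R. and SZAREK, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces* **1** 317–366. North-Holland, Amsterdam.

DELAIGLE, A., HALL, P. and JIN, J. (2011). Robustness and accuracy of methods for high dimensional data analysis based on Student's t-statistic. *J. R. Stat. Soc. Ser. B* **73** 283–301.

DONOHO, D. and JIN, J. (2004). Higher criticism for detecting sparse heterogeneous mixtures. *Ann. Statist.* **32** 962–994.

DONOHO, D. and KIPNIS, A. (2022). Higher criticism to compare two large frequency tables, with sensitivity to possible rare and weak differences. *Ann. Statist.* **50** 1447–1472.

FAN, K. (1953). Minimax theorems. *Proc. Natl. Acad. Sci. USA* **39** 42–47.

GOLDENSHLUGER, A., JUDITSKY, A. and NEMIROVSKI, A. (2015). Hypothesis testing by convex optimization. *Electron. J. Stat.* **9** 1645–1712.

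HE, Y., XU, G., WU, C. and PAN, W. (2021). Asymptotically independent U-statistics in high-dimensional testing. *Ann. Statist.* **49** 154–181.

INGSTER, YU. I. (1997). Some problems of hypothesis testing leading to infinitely divisible distributions. *Math. Methods Statist.* **6** 47–69.

KANIA, L., MANOLE, T., WASSERMAN, L. and BALAKRISHNAN, S. (2025). Testing imprecise hypotheses. arXiv:2510.20717.

KIPNIS, A. (2021). Unification of rare/weak detection models using moderate deviations analysis and log-chisquared p-values. arXiv:2103.03999.

KOTEKAL, S. (2022). Statistical limits of sparse mixture detection. *Electron. J. Stat.* **16**. arXiv:2104.02507.

LE CAM, L. (1986). *Asymptotic Methods in Statistical Decision Theory*. Springer, New York.

MATSUI, M. (1994). Linear cryptanalysis method for DES cipher. In *Advances in Cryptology, EUROCRYPT '93* 386–397. Springer, Berlin.

POLYANSKIY, Y. and WU, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

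QIU, Y., CHEN, S. X. and NETTLETON, D. (2018). Detecting rare and faint signals via thresholding maximum likelihood estimators. *Ann. Statist.* **46** 895–923.

VAN DE GEER, S., BÜHLMANN, P., RITOV, Y. and DEZEURE, R. (2014). On asymptotically optimal confidence regions and tests for high-dimensional models. *Ann. Statist.* **42** 1166–1202.

ZHONG, P.-S., CHEN, S. X. and XU, M. (2013). Tests alternative to higher criticism for high-dimensional means under sparsity and column-wise dependence. *Ann. Statist.* **41** 2820–2851.
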